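# Exact second order conditions and the two-norm discrepancy in optimal control of the multidimensional Euler equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal control of the initial datum of the isentropic Euler equations on a torus of dimension $d\ge2$. The objective consists of energy terms and finitely many averaged observations, and all entropy solutions are feasible. At a smooth stationary state without vacuum we compute the best constant of local quadratic growth.

For $L_\infty$-neighbourhoods this constant is determined by the Hessian and by a finite dimensional control problem for packets of acoustic and vortical energy. For neighbourhoods in the energy space, a convex observation term and adiabatic exponents $1<\gamma\le1+2/d$, it is determined by one scalar differential equation. In the latter setting every local minimizer is global, even if it contains shocks or vacuum. Examples show that coercivity of the Hessian, optimality in $L_\infty$, and optimality in the energy space are three different properties.

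**AMS MSC 2020:** 49K20, 49J45, 35Q31, 35L65

**Keywords:** second order optimality conditions, two-norm discrepancy, Euler equations, entropy solutions, convex integration

## 1 Introduction

Second order sufficient conditions rest on an estimate for the remainder term of a Nemyckii operator. Schiela [15, Section 4] showed how a smoothing property of the state equation supplies this estimate. If controls in $L_2$ produce states in $L_p$ with $p>2$, then, under growth conditions, a coercive Hessian implies optimality in an $L_2$-neighbourhood. Without smoothing one retreats to $L_\infty$-neighbourhoods, which is the two-norm discrepancy. This leaves open what the correct optimality condition is, in either norm, for an equation that does not smooth.

We answer this question for the isentropic Euler equations on a torus of dimension $d\ge2$. The control is the initial datum, as in variational data assimilation. Its relative energy with respect to a background state is penalized with a weight $\alpha>0$. The other terms of the objective are the time integral of the energy and a function of finitely many averaged observations. Entropy solutions are not unique [5], so there is no control-to-state mapping, and we minimize over all of them.

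Our first result concerns a smooth stationary state without vacuum and any adiabatic exponent $\gamma>1$. Let $\alpha_H$ be the coercivity constant of the Hessian. We prove that the best constant of quadratic growth among uniformly close entropy solutions is
$$
\alpha_\infty=\min\{\alpha_H,\ \alpha-\max_xA(0,x)\}.
$$
Here $A$ is the largest gain that a unit packet of energy can collect, if it may switch freely between vortical motion and sound, and may dissipate at any time.

For neighbourhoods in the energy space, which plays the role of $L_2$, we assume that the observation term is convex and that $\gamma\le1+2/d$. This range contains the planar shallow water equations and $\gamma\le5/3$ in three dimensions. We show that *every local minimizer is a global minimizer*, with no regularity assumption beyond finite energy. At a smooth stationary state without vacuum, the best local and global growth constants both equal
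$$
\alpha_2=\alpha-a(0),
$$
where $a$ solves a reflected scalar differential equation built from the state and the adjoint state. Such a state is optimal if and only if $a(0)\le\alpha$. The Hessian does not enter this test.

The sufficient conditions remain valid if a selection criterion reduces the set of entropy solutions. The necessary conditions and the passage from local to global optimality use the whole set.

For second order conditions with elliptic and parabolic equations we refer to the survey [3]. For conservation laws, first order conditions in one space dimension were obtained in [2, 18]. We know of no earlier second order characterization of optimality among entropy solutions of a multidimensional system.

Our tools have several sources. We use the relative entropy method [6], compensated compactness [10, 17], and the convex integration method of De Lellis and Székelyhidi [7]. The energy flux was made an unknown of convex integration in [9, 14], and Proposition 2.3 is a version of that idea. Approximation of generalized solutions by weak solutions with control of the energy appears in [16] for incompressible flow. Chen, Vasseur and Yu [4] smooth compressible subsolutions under the same restriction on $\gamma$, working with the total energy inequality. Brenier [1] related subsolutions to a concave dual formulation of the initial value problem. For integral functionals without differential constraints, the coincidence of local and global minimizers is due to Giner [11].

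Section 2 derives an expansion of the objective and constructs entropy solutions from subsolutions. Section 3 treats $L_\infty$-neighbourhoods. Section 4 treats the energy space and ends with two examples.

## 2 Remainder Terms and Subsolutions

Let $d\ge2$, $\Omega=\mathbb R^d/\mathbb Z^d$, $Q=(0,T)\times\Omega$, and $p(\rho)=\rho^\gamma$ with $\gamma>1$. A state is $y=(\rho,m)$ with $\rho\ge0$ and $m=\rho v$. Set
$$
\Sigma(y)=\rho v\otimes v+pI,\qquad f(y)=(m,\Sigma(y)),\qquad E(y)=\tfrac12\rho|v|^2+\frac p{\gamma-1},\qquad q(y)=(E+p)v .
$$
The energy $E$ is convex, $\Sigma$ is convex in the order of symmetric matrices, and $q_i'=E'f_i'$ for $\rho>0$. Moreover,
$$
E=\tfrac12\operatorname{tr}\Sigma+\kappa p,\qquad\kappa:=\frac1{\gamma-1}-\frac d2. \tag{1}
$$
For a function $h$ of the state we write $h(y|\bar y)=h(y)-h(\bar y)-h'(\bar y)(y-\bar y)$. In particular,
$$
E(y|\bar y)=\tfrac12\rho|v-\bar v|^2+\frac{p(\rho|\bar\rho)}{\gamma-1},\qquad
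\Sigma(y|\bar y)=\rho(v-\bar v)\otimes(v-\bar v)+p(\rho|\bar\rho)I. \tag{2}
$$

**The Control Problem.** The state equation is
$$
\partial_ty+\operatorname{div}f(y)=0,\qquad y(0)=u .
$$
Solutions are distributional and weakly continuous in time. For a monotone function $e$ of time we always set $e(0)=e(0+)$.

We call $y$ a *finite energy solution* if $\int_\Omega E(y(t))$ agrees a.e. with a nonincreasing function $e(t)\le\int_\Omega E(u)<\infty$. Weak lower semicontinuity then gives $e(0)=\int_\Omega E(u)$.

We call $y$ an *entropy solution* if it is bounded, its density is bounded away from zero, and
$$
\int_QE(y)\partial_t\psi+q(y)\cdot\nabla\psi+\int_\Omega E(u)\psi(0)\ge0
$$
for all smooth $\psi\ge0$ with $\psi(T)=0$. Every entropy solution is a finite energy solution.

The objective is
$$
J(y)=\alpha\int_\Omega E(u|u_b)+\beta\int_QE(y)+\Gamma(y),\qquad
\Gamma(y)=g\Big(\int_Qz_1\cdot y,\dots,\int_Qz_l\cdot y\Big). \tag{3}
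$$
Here $\alpha>0$, $\beta\ge0$ and $g\in C^2(\mathbb R^l)$. The $z_i$ are smooth on $\overline Q$, and $u_b$ is smooth with positive density. Up to a constant, (3) includes the tracking term $\beta\int_QE(y|y_d)$ for a smooth target $y_d$ without vacuum.

Since $J$ depends on $E(y)$ only through the total energy, we extend it to pairs $(y,e)$ by
$$
J(y,e)=\alpha\Big(e(0)-\int_\Omega\big[E(u_b)+E'(u_b)(y(0)-u_b)\big]\Big)+\beta\int_0^Te\,dt+\Gamma(y).
$$

We say that solutions $y_n$ *approximate* $(y,e)$ if $y_n\to y$ and $y_n(0)\to y(0)$ when tested with smooth functions on $\overline Q$ and $\Omega$, respectively, and
$$
\int_\Omega E(y_n(0))\to e(0),\qquad\int_QE(y_n)\to\int_0^Te\,dt .
$$
In this case $J(y_n)\to J(y,e)$. These convergences are metrizable on sets of bounded energy, so diagonal sequences may be taken.

**Expansion at a Smooth State.** A *smooth state* is a solution $y_*\in C^\infty(\overline Q)$ with $\rho_*>0$. We write $u_*=y_*(0)$. Its adjoint state $\lambda=(\lambda_0,\varphi)$ is the smooth solution of the symmetrizable linear system
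$$
-\partial_t\lambda-\sum_if_i'(y_*)^{\top}\partial_i\lambda=\beta E'(y_*)+\Gamma'(y_*),\qquad\lambda(T)=0 .
$$
The state $y_*$ is *stationary* if
$$
J_1:=\alpha\big(E'(u_*)-E'(u_b)\big)+\lambda(0)=0 .
$$

We shall need the expansion of $J$ for all solutions of the linear system
$$
\partial_t\rho+\operatorname{div}m=0,\qquad\partial_tm+\operatorname{div}S=0,\qquad S=S^\top. \tag{4}
$$

**Lemma 2.1.** *Let $y_*$ be a smooth state, let $(y,S)$ be an integrable solution of (4), and let $e$ be bounded and monotone. Put*
$$
H=S-\Sigma(y_*)-\Sigma'(y_*)(y-y_*),\qquad
D(t)=e(t)-\int_\Omega\big[E(y_*)+E'(y_*)(y-y_*)\big](t).
$$
*Then*
$$
\partial_t\big(E'(y_*)(y-y_*)\big)+\operatorname{div}\big(q'(y_*)(y-y_*)+Hv_*\big)=\nabla v_*:H \tag{5}
$$
*and*
$$
J(y,e)-J(y_*)=\int_\Omega J_1\cdot(y(0)-u_*)+\alpha D(0)+\beta\int_0^TD\,dt+\int_Q\nabla\varphi:H+\Gamma(y|y_*). \tag{6}
$$

*Proof.* The difference $y-y_*$ satisfies
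$$
\partial_t(y-y_*)+\operatorname{div}\big(f'(y_*)(y-y_*)+(0,H)\big)=0 .
$$
The matrices $E''f_i'$ are symmetric, so $E'(y_*)$ solves the homogeneous adjoint equation. Its momentum component is $v_*$. Multiplying by it gives (5). Testing with $\lambda$ gives
$$
\int_Q\big(\beta E'(y_*)+\Gamma'(y_*)\big)\cdot(y-y_*)=\int_\Omega\lambda(0)\cdot(y(0)-u_*)+\int_Q\nabla\varphi:H .
$$
Insertion into the definition of $J$ yields (6). □

For a solution of the state equation we have $H=\Sigma(y|y_*)$ and $D=\int_\Omega E(y|y_*)$. Optimality therefore depends on which remainder terms $H$ entropy solutions can produce.

**Construction of Entropy Solutions.** Any two states of equal density can be joined by a vortex sheet. The next lemma localizes this observation.

**Lemma 2.2.** *Let $y_0\ne y_1$ have the same density $\rho_0>0$, and let $\chi$ be smooth and supported in a small space-time ball. Set $b=(v_0+v_1)/2$ and choose a unit vector $n\perp v_1-v_0$. For $k\ge1$ there are smooth $(\tilde m,\tilde S,\tilde F)$, supported in $\operatorname{supp}\chi$ and with $\tilde S$ symmetric, such that*
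$$
\operatorname{div}\tilde m=0,\quad\partial_t\tilde m+\operatorname{div}\tilde S=0,\quad
\tfrac12\partial_t\operatorname{tr}\tilde S+\operatorname{div}\tilde F=0,\quad\int_\Omega\operatorname{tr}\tilde S=0, \tag{7}
$$
*and, uniformly,*
$$
(\tilde m,\tilde S,\tilde F)=\chi\cos\big(kn\cdot(x-bt)\big)\,\big(m_1-m_0,\ \Sigma(y_1)-\Sigma(y_0),\ q(y_1)-q(y_0)\big)+O(1/k).
$$

*Proof.* With $j=m_1-m_0$, the three differences are $j$, $j\otimes b+b\otimes j$ and $(b\cdot j)b+hj$, where
$$
h=\tfrac14(|v_0|^2+|v_1|^2)+\tfrac\gamma{\gamma-1}\rho_0^{\gamma-1}.
$$
Let $\Theta=j\otimes n-n\otimes j$, so that $\Theta$ is skew and $\Theta n=j$. Define
$$
\psi=-k^{-3}\chi\sin\big(kn\cdot(x-bt)\big),\qquad\tilde m=\Theta\nabla\Delta\psi,\qquad\xi=\Theta\nabla(\partial_t+b\cdot\nabla)\psi,
$$
$$
\tilde S=\tilde m\otimes b+b\otimes\tilde m-\nabla\xi-\nabla\xi^\top,\qquad
\tilde F=(b\cdot\tilde m)b+h\tilde m-\nabla(b\cdot\xi).
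$$
Both $\tilde m$ and $\xi$ are divergence free, $\Delta\xi=(\partial_t+b\cdot\nabla)\tilde m$, and $\operatorname{tr}\tilde S=2b\cdot\tilde m$. This gives (7). The operator $\partial_t+b\cdot\nabla$ annihilates the phase, so $\nabla\xi=O(1/k)$. The expansion follows. □

A *subsolution* is a bounded triple $(y,S,F)$ on $(0,T')\times\Omega$, for some $T'>T$, with the following properties. It is continuous on an open set $\mathcal O$ of full measure, its density is bounded away from zero, and it satisfies (4) and
$$
\partial_t\bar E+\operatorname{div}F\le0,\qquad\bar E:=\tfrac12\operatorname{tr}S+\kappa p(\rho).
$$
Its total energy $e=\int_\Omega\bar E$ is nonincreasing. Its *defects* are
$$
R=S-\Sigma(y),\qquad G=F-q(y)-Rv-\tfrac12(\operatorname{tr}R)v .
$$

**Proposition 2.3 (Realization of subsolutions).** *For every $\Lambda\ge1$ there is $L=L(\Lambda,d)$ with the following property. Suppose that a subsolution satisfies, for some $\varepsilon>0$,*
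$$
\Lambda^{-1}\varepsilon^2I\le R/\rho\le\Lambda\varepsilon^2I,\qquad|G|/\rho\le\Lambda\varepsilon^3. \tag{8}
$$
*Then $(y,e)$ is approximated by entropy solutions $y_n$ on $Q$ such that, for suitable $t_n\downarrow0$,*
$$
\rho_n(t,x)=\rho(t+t_n,x),\qquad|v_n(t,x)-v(t+t_n,x)|\le L\varepsilon\quad\text{a.e.}
$$

*Proof. Step 1: the convex hull.* Let $\Phi(w)=(w,\ w\otimes w,\ \frac12|w|^2w)$. We claim that every point $(0,R',G')$ with $R'$ positive definite is interior to the convex hull of $\Phi(\mathbb R^d)$.

Otherwise a nonconstant affine function is nonnegative on $\Phi(\mathbb R^d)$ and nonpositive at this point. In terms of its coefficients,
$$
\ell_0+\ell_1\cdot w+\ell_2:w\otimes w+\tfrac12|w|^2\ell_3\cdot w\ge0\quad\text{for all }w,\qquad\ell_0+\ell_2:R'+\ell_3\cdot G'\le0 .
$$
The first inequality forces $\ell_3=0$, $\ell_2\ge0$ and $\ell_0\ge0$. The second then gives $\ell_2=0$, and the first gives $\ell_1=0$. This is a contradiction.

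By compactness there is $L$ such that, with $K=\Phi(\{|w|\le L\})$, all points $(0,R/(\rho\varepsilon^2),G/(\rho\varepsilon^3))$ allowed by (8) are interior to $\operatorname{conv}K$.

For $(t,x)\in\mathcal O$ put $y^w=(\rho,\rho(v+\varepsilon w))$. Expanding in $w$ shows that
$$
\big(m^w,\Sigma(y^w),q(y^w)\big)=\mathcal T_{t,x}\Phi(w)
$$
with a triangular affine isomorphism $\mathcal T_{t,x}$. It depends continuously on $(t,x)\in\mathcal O$ and is bounded together with its inverse. It maps $(0,R/(\rho\varepsilon^2),G/(\rho\varepsilon^3))$ to $(m,S,F)$.

*Step 2: perturbations.* Let $\mathcal X_0$ be the set of smooth solutions $\zeta$ of (7), compactly supported in $\mathcal O$, for which
$$
W_\zeta:=\mathcal T^{-1}\big((m,S,F)+\zeta\big)
$$
takes values in the interior of $\operatorname{conv}K$. This set is bounded in $L_\infty$ and contains $0$. We claim that each $\zeta\in\mathcal X_0$ is the weak $L_2$-limit of elements $\zeta_k\in\mathcal X_0$ with
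$$
\liminf_k\|\zeta_k-\zeta\|_{L_2}^2\ge c_0\int\operatorname{dist}(W_\zeta,K)^2, \tag{9}
$$
where $c_0>0$ is independent of $\zeta$.

At a given point write $W_\zeta=\sum_{i=0}^M\vartheta_i\Phi(w_i)$ as a convex combination of points of $K$. Here $M$ is the dimension of the ambient space, and $\vartheta_0$ is the largest weight. For some $i$ the vector
$$
\hat W=\tfrac12\vartheta_i\big(\Phi(w_i)-\Phi(w_0)\big)
$$
has length at least $\operatorname{dist}(W_\zeta,K)/(2M)$. Since $W_\zeta\pm2\hat W\in\operatorname{conv}K$, the segment between $W_\zeta-\hat W$ and $W_\zeta+\hat W$ lies in the interior.

Apply Lemma 2.2 to $y^{w_0}$ and $y^{w_i}$ on a ball around the point. Take $0\le\chi\le\vartheta_i/2$, with $\chi=\vartheta_i/2$ on the ball of half the radius. By continuity, adding this wave keeps $\zeta$ in $\mathcal X_0$ if the ball is small and $k$ is large.

We may also require that $\operatorname{dist}(W_\zeta,K)$ varies by at most a factor two on the ball. Vitali's theorem gives finitely many disjoint such balls that carry half of the integral in (9). Adding the corresponding waves proves the claim.

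*Step 3: exact solutions.* The weak closure $\mathcal X$ of $\mathcal X_0$ is a compact metric space. The identity from $\mathcal X$ into $L_2$ with its norm topology is a pointwise limit of continuous finite rank projections. By Baire's theorem its points of continuity are dense. Approximating such a point by elements of $\mathcal X_0$ and applying (9) to them shows that it satisfies $W_\zeta\in K$ a.e.

Choose points of continuity that converge weakly to $0$. By (1) and (7) they define bounded solutions $\hat y_n=(\rho,\hat m_n)$ on $(0,T')\times\Omega$. These satisfy the local energy inequality in the open time interval, have total energy $e$ a.e., and obey $|\hat v_n-v|\le L\varepsilon$.

Choose Lebesgue points $t_n\downarrow0$ of $t\mapsto\hat y_n(t)\in L_2(\Omega)$ at which the total energy equals $e(t_n)$. Then $y_n=\hat y_n(\cdot+t_n)$ satisfies the entropy inequality including its initial term. Tested with a smooth function of $x$, the $\hat y_n$ are uniformly Lipschitz in time, and hence converge uniformly in time. Thus $y_n(0)\rightharpoonup y(0)$, and the $y_n$ approximate $(y,e)$. □

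## 3 Second Order Conditions in $L_\infty$

Throughout this section $y_*$ is a smooth stationary state, and $c=\sqrt{p'(\rho_*)}$ is its speed of sound. We study
$$
\alpha_\infty:=\liminf_{\|y-y_*\|_{L_\infty(Q)}\to0}\ \frac{J(y)-J(y_*)}{\int_\Omega E(u|u_*)}, \tag{10}
$$
taken over entropy solutions with $u\ne u_*$. In this regime the denominator is equivalent to $\|u-u_*\|_{L_2}^2$.

**The Hessian.** Put $P(y|y_*)=q(y|y_*)-\Sigma(y|y_*)v_*$. By (5), every entropy solution satisfies
$$
\partial_tE(y|y_*)+\operatorname{div}P(y|y_*)+\nabla v_*:\Sigma(y|y_*)\le0, \tag{11}
$$
with initial value $E(u|u_*)$.

For an increment $Z=(\rho',m')$ let $w=(m'-\rho'v_*)/\rho_*$. The quadratic parts of the three remainder terms in (11) are
$$
E_2(Z)=\frac{\rho_*|w|^2}2+\frac{c^2\rho'^2}{2\rho_*},\qquad
P_2(Z)=E_2(Z)v_*+c^2\rho'w,\qquad
\Sigma_2(Z)=\rho_*w\otimes w+\frac{(\gamma-1)c^2\rho'^2}{2\rho_*}I .
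$$

For $\delta\in L_2(\Omega)$ let $Z$ solve $\partial_tZ+\operatorname{div}(f'(y_*)Z)=0$ with $Z(0)=\delta$. The classical second variation and its coercivity constant are
$$
J_2(\delta)=\alpha\int_\Omega E_2(\delta)+\int_Q\big[\beta E_2(Z)+\nabla\varphi:\Sigma_2(Z)\big]+\tfrac12\Gamma''(y_*)[Z,Z],\qquad
\alpha_H=\inf_{\delta\ne0}\frac{J_2(\delta)}{\int_\Omega E_2(\delta)} .
$$

We use two facts from the theory of smooth solutions [13]. First, $y_*$ extends smoothly beyond $T$. Second, for smooth $\delta$ and small $\varepsilon$, the datum $u_*+\varepsilon\delta$ has a smooth solution on $[0,T]$, equal to $y_*+\varepsilon Z+O(\varepsilon^2)$ in $C^1$.

Inserting these solutions into (6) gives $\alpha_\infty\le\alpha_H$. They satisfy (11) with equality, so
$$
\partial_tE_2(Z)+\operatorname{div}P_2(Z)+\nabla v_*:\Sigma_2(Z)=0 . \tag{12}
$$
By density, (12) holds for all $\delta\in L_2(\Omega)$.

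**Packets of Energy.** The *wave cone* is the union of the eigenspaces of $\sum_in_if_i'(y_*)$ over all unit vectors $n$. It consists of the vortical increments, $\rho'=0$, and the acoustic increments, $\rho_*|w|=c|\rho'|$. On this cone
$$
\Sigma_2=E_2N,\qquad P_2=E_2(v_*+c\nu) \tag{13}
$$
for some pair $(N,\nu)$ in the set of *modes*
$$
\mathcal M=\big\{(2n\otimes n,\ 0):|n|=1\big\}\cup\big\{(n\otimes n+\tfrac{\gamma-1}2I,\ n):|n|=1\big\}.
$$

For a piecewise constant control $(N,\nu):[t,T]\to\mathcal M$, define the position $X$ and the energy $r$ of a packet by
$$
\dot X=v_*+c\nu,\qquad\dot r=-r\,\nabla v_*:N,\qquad X(t)=x,\quad r(t)=1 .
$$
All coefficients are evaluated along $X$. Set
$$
A(t,x)=\sup\Big\{-\int_t^{t_1}r\,(\beta+\nabla\varphi:N)\,ds\Big\}, \tag{14}
$$
where the supremum runs over all such controls and all $t_1\in[t,T]$.

**Theorem 3.1 (Exact growth constant in $L_\infty$).** *Let $d\ge2$, $\gamma>1$, and let $y_*$ be a smooth stationary state of (3). Then*
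$$
\alpha_\infty=\min\big\{\alpha_H,\ \alpha-\max_{x\in\Omega}A(0,x)\big\}.
$$
*In particular, $J$ grows quadratically in $\|u-u_*\|_{L_2}$ among the entropy solutions in some $L_\infty(Q)$-neighbourhood of $y_*$ if and only if $\alpha_H>0$ and $\max A(0,\cdot)<\alpha$. The corresponding weak inequalities are necessary for optimality in such a neighbourhood.*

### 3.1 The Lower Bound

We use the following form of compensated compactness [10, 17]. Suppose that $Z_n\rightharpoonup0$ in $L_2(Q)$ and that $\partial_tZ_n+\operatorname{div}(f'(y_*)Z_n)\to0$ in $H^{-1}(Q)$. Let $\Pi$ be a quadratic form with continuous coefficients that is nonnegative on the wave cone at every point. Then
$$
\liminf_n\int_Q\psi\,\Pi(Z_n)\ge0\qquad\text{for all }0\le\psi\in C_c(Q).
$$
If $Z_n$ is bounded in $L_\infty(0,T;L_2)$ and the coefficients are bounded, a cutoff in time allows $\psi=1$.

**A Weight for the Energy Inequality.** Clearly $A\ge0$ and $A(T)=0$. Lipschitz dependence of $(X,r)$ on the initial point and dynamic programming show that $A$ is Lipschitz continuous. Using a constant control for a short time gives, at each point of differentiability,
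$$
\beta-\partial_tA-(v_*+c\nu)\cdot\nabla A+(\nabla\varphi+A\nabla v_*):N\ge0\qquad\text{for all }(N,\nu)\in\mathcal M. \tag{15}
$$

Fix $\eta>0$. Compose $A$ with $t\mapsto\vartheta t+(1-\vartheta)T/2$, where $\vartheta<1$ is close to $1$, and mollify. Inequality (15) is affine in $A$ and its derivatives and has uniformly continuous coefficients. We therefore obtain a smooth $A_\eta\ge0$ with $|A_\eta-A|\le\eta$ that satisfies (15) with right hand side $-\eta$. By (13), the form
$$
\Pi=(\beta+\eta-\partial_tA_\eta)E_2-\nabla A_\eta\cdot P_2+(\nabla\varphi+A_\eta\nabla v_*):\Sigma_2
$$
is nonnegative on the wave cone.

**Passage to the Limit.** Let $y_n\to y_*$ in $L_\infty$ be a sequence that realizes (10). Put
$$
\varepsilon_n^2=\int_\Omega E(u_n|u_*),\qquad Z_n=\frac{y_n-y_*}{\varepsilon_n},\qquad\delta_n=Z_n(0).
$$
By (2), (11) and Gronwall's lemma, $Z_n$ is bounded in $L_\infty(0,T;L_2)$. Passing to a subsequence, $Z_n\rightharpoonup Z$ and $\delta_n\rightharpoonup\delta$. Moreover,
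$$
\partial_tZ_n+\operatorname{div}(f'(y_*)Z_n)=-\varepsilon_n^{-1}\operatorname{div}\big(0,\Sigma(y_n|y_*)\big),
$$
and
$$
\varepsilon_n^{-1}\|\Sigma(y_n|y_*)\|_{L_2}\le C\|y_n-y_*\|_{L_\infty}\|Z_n\|_{L_2}\to0 .
$$
Hence $Z$ is the linearized solution with datum $\delta$, and compensated compactness applies to $Z_n-Z$.

Uniform convergence also lets us replace each remainder term by its quadratic part, with an error $o(\varepsilon_n^2)$ in $L_1$. Mixed terms vanish by weak convergence. Thus (6) gives
$$
\frac{J(y_n)-J(y_*)}{\varepsilon_n^2}=J_2(\delta)+\alpha\int_\Omega E_2(\delta_n-\delta)+\int_Q(\beta E_2+\nabla\varphi:\Sigma_2)(Z_n-Z)+o(1). \tag{16}
$$

Consider the quadratic functional
$$
\mathcal I(\delta,Z)=\int_\Omega A_\eta(0)E_2(\delta)+\int_Q\big(\partial_tA_\eta\,E_2+\nabla A_\eta\cdot P_2-A_\eta\nabla v_*:\Sigma_2\big)(Z).
$$
Testing (11) with $A_\eta$ gives $\mathcal I(\delta_n,Z_n)\ge-o(1)$. By (12),
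$$
\mathcal I(\delta,Z)=\int_\Omega A_\eta(T)E_2(Z(T))\le C\eta .
$$
Consequently $\mathcal I(\delta_n-\delta,Z_n-Z)\ge-C\eta-o(1)$. The right hand side of (16) is therefore at least
$$
J_2(\delta)+\int_\Omega(\alpha-A_\eta(0))E_2(\delta_n-\delta)+\int_Q\Pi(Z_n-Z)-C\eta-o(1).
$$
The integral of $\Pi$ has a nonnegative lower limit, and
$$
\int_\Omega E_2(\delta)+\int_\Omega E_2(\delta_n-\delta)\to1 .
$$
Letting $n\to\infty$ and then $\eta\to0$ proves the lower bound in Theorem 3.1.

### 3.2 The Upper Bound

It remains to show $\alpha_\infty\le\alpha-A(0,x_0)$ for every $x_0$. We turn a nearly optimal packet into a subsolution on an interval $[0,T']$, $T'>T$, on which $y_*$ is smooth.

**A Smooth Packet.** Fix $\eta>0$. Choose a control and a time $t_1>0$ whose value in (14), starting from $(0,x_0)$, exceeds $A(0,x_0)-\eta$.

Divide the times at which the control is acoustic into short intervals $I_j$ on which it is constant. On each of them solve
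$$
\partial_t\theta+v_*\cdot\nabla\theta+c|\nabla\theta|=0 \tag{17}
$$
by characteristics, starting from $\theta=\nu\cdot x$ on the covering space. If the intervals are short, $\theta$ is smooth and $n=\nabla\theta/|\nabla\theta|$ is uniformly close to $\nu$.

Choose a smooth $\chi_1(t)\in[0,1]$ that is supported in the interiors of the $I_j$ and equals $1$ on most of each. Choose a smooth matrix $N_0(t)\ge0$ of trace $2$ that agrees with the control at most of the vortical times. Put
$$
\tilde N=(1-\chi_1^2)N_0+\chi_1^2\big(n\otimes n+\tfrac{\gamma-1}2I\big),\qquad\tilde V=v_*+c\chi_1^2n .
$$
Solve
$$
\partial_t\mu_1+\operatorname{div}(\mu_1\tilde V)+\mu_1\nabla v_*:\tilde N=0 .
$$
As initial value take the square of a smooth function concentrated near $x_0$, with $\int_\Omega\mu_1(0)=1$. Then $\sqrt{\mu_1}$ is smooth. Its support stays in a thin tube, on which we fix a branch of $\theta$ over each $I_j$.

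Let $\chi_2(t)$ decrease smoothly from $1$ to $0$ near $t_1$. Let $\mu_0=\eta'e^{-C_1t}$, where $\eta'>0$ and $C_1>(1+2/d)\|\operatorname{div}v_*\|_{L_\infty}$. Define
$$
\mu=\chi_2^2\mu_1+\mu_0,\qquad H_1=\chi_2^2\mu_1\tilde N+\tfrac2d\mu_0I,\qquad W=\chi_2^2\mu_1\tilde V+\mu_0v_* .
$$
On $[0,T']\times\Omega$ these smooth fields satisfy
$$
\partial_t\mu+\operatorname{div}W+\nabla v_*:H_1<0 . \tag{18}
$$

The coefficients $(\tilde N,\tilde V)$ can be made arbitrarily close to those of the chosen control, in $L_1(0,t_1)$ and uniformly in space. By continuous dependence for ordinary differential equations, we can therefore arrange that
$$
\frac{\alpha\int_\Omega\mu(0)+\int_Q(\beta\mu+\nabla\varphi:H_1)}{\int_\Omega\mu(0)}\le\alpha-A(0,x_0)+2\eta . \tag{19}
$$
All these fields are now fixed.

The acoustic part of the energy is $\mu_a=\chi_1^2\chi_2^2\mu_1$. Put $B=\sqrt{\rho_*\mu_a}/c$, which is smooth. Let $V$ be a smooth vector field that equals $v_*+cn$ near $\operatorname{supp}B$, and set $\hat Y=B\,(1,V)$. Then $E_2(\hat Y)=\mu_a$, the matrix $R_0:=H_1-\Sigma_2(\hat Y)$ is positive definite, and
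$$
\mu=E_2(\hat Y)+\tfrac12\operatorname{tr}R_0,\qquad W=P_2(\hat Y)+\tfrac12(\operatorname{tr}R_0)v_* . \tag{20}
$$
Near $\operatorname{supp}B$, equation (17) gives
$$
\partial_t\theta+V\cdot\nabla\theta=0,\qquad\Big(\partial_t\theta+\sum_i\partial_i\theta\,f_i'(y_*)\Big)\hat Y=0 . \tag{21}
$$

**Square Waves.** We carry the acoustic energy by a wave with values $\pm\hat Y$. Its quadratic remainder does not oscillate, which is the reason for this profile.

Let $s=\operatorname{sign}\sin$, let $s_1$ be its periodic primitive with mean zero, and write $s^k=s(k\theta)$. Define
$$
\Psi=\frac{s_1(k\theta)}k\,\frac{B\nabla\theta}{|\nabla\theta|^2},\qquad
Y_k=\Big(\operatorname{div}\Psi,\ -\partial_t\Psi+\operatorname{div}(V\otimes\Psi-\Psi\otimes V)+\varpi_k\Big),
$$
where $\varpi_k(t)=\int_\Omega\partial_t\Psi$. The field $Y_k$ satisfies the continuity equation and has spatial mean zero. By (21),
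$$
Y_k=s^k\hat Y+k^{-1}s_1(k\theta)Y^1+(0,\varpi_k)
$$
with a smooth $Y^1$ supported in $\operatorname{supp}B$. Since $\nabla\theta\ne0$, repeated integration by parts in $x$ shows that $\varpi_k\to0$ in $C^1$.

Let $h_k$ be the momentum component of $\partial_tY_k+\operatorname{div}(s^kf'(y_*)\hat Y)$. The contributions of the jumps of $s^k$ cancel by (21). So $h_k$ is $s^k$ times a smooth function, plus a term that tends to zero uniformly. It has spatial mean zero, is bounded, and tends to zero weakly in $x$, uniformly in $t$.

We remove this error by an inverse divergence, as in [8]. For $\xi\ne0$ and a vector $h$ with component $h_\perp$ orthogonal to $\xi$, the matrix
$$
\frac{h_\perp\otimes\xi+\xi\otimes h_\perp}{|\xi|^2}+\frac{h\cdot\xi}{(d-1)|\xi|^2}\Big(d\,\frac{\xi\otimes\xi}{|\xi|^2}-I\Big)
$$
is symmetric and trace free, and it maps $\xi$ to $h$. Divided by $2\pi i$, it defines a Fourier multiplier $\mathcal R$ of order $-1$ with $\operatorname{div}\mathcal Rh=h$ for fields of mean zero. This operator is compact from $L_{2d}(\Omega)$ into $C(\Omega)$. Hence $\mathcal Rh_k$ is continuous in $(t,x)$ and tends to zero uniformly.

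**The Subsolution.** Let $Z$ solve
$$
\partial_tZ+\operatorname{div}\big(f'(y_*)Z+(0,H_1)\big)=0,\qquad Z(0)=0 .
$$
For small $\varepsilon>0$ set $U_k=\varepsilon^2Z+\varepsilon s^k\hat Y$ and
$$
y_k=y_*+\varepsilon^2Z+\varepsilon Y_k,\qquad
S_k=\Sigma(y_*)+\Sigma'(y_*)U_k+\varepsilon^2H_1-\varepsilon\mathcal Rh_k .
$$
This pair solves (4). Below, $o_k(1)$ denotes terms that tend to zero uniformly as $k\to\infty$ with $\varepsilon$ fixed. The constants in $O(\varepsilon^3)$ are independent of $k$.

Since $\mathcal Rh_k$ is trace free, (1) and (20) give
$$
\bar E_k=E(y_*)+E'(y_*)U_k+\varepsilon^2\mu+\omega_k,
$$
where
$$
\omega_k=\kappa\big[p(\rho_k)-p(\rho_*)-p'(\rho_*)(U_k)_\rho-\tfrac12\varepsilon^2p''(\rho_*)B^2\big].
$$
This is a smooth function of $t$, $x$, $s^k$ and $k^{-1}s_1(k\theta)$, and it depends on the last two arguments only on $\operatorname{supp}B$. Because $(s^k)^2=1$, the function and its partial derivatives in $(t,x)$ are $O(\varepsilon^3)+o_k(1)$. By (21), the last two arguments are constant along $V$. Therefore
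$$
\partial_t\omega_k+\operatorname{div}(\omega_kV)=O(\varepsilon^3)+o_k(1).
$$

By (21) and $q_i'=E'f_i'$, there is a smooth function $b$, supported in $\operatorname{supp}B$, with
$$
\partial_t\big(s^kE'(y_*)\hat Y\big)+\operatorname{div}\big(s^kq'(y_*)\hat Y\big)=s^kb .
$$
Define
$$
F_k=q(y_*)+q'(y_*)U_k+\varepsilon^2(W+H_1v_*)+\omega_kV-\frac\varepsilon k\,s_1(k\theta)\frac{b\nabla\theta}{|\nabla\theta|^2}.
$$
Applying (5) to the pair $(Z,H_1)$, we find
$$
\partial_t\bar E_k+\operatorname{div}F_k=\varepsilon^2\big(\partial_t\mu+\operatorname{div}W+\nabla v_*:H_1\big)+O(\varepsilon^3)+o_k(1).
$$
Choose $k=k(\varepsilon)$ so large that all terms $o_k(1)$ are $O(\varepsilon^3)$, and that $\int_Qz_i\cdot Y_k=O(\varepsilon)$ for all $i$. By (18), $(y_k,S_k,F_k)$ is a subsolution for small $\varepsilon$. It is continuous off the jump surfaces of $s^k$.

Taylor expansion yields
$$
\begin{aligned}
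\Sigma(y_k)&=\Sigma(y_*)+\Sigma'(y_*)U_k+\varepsilon^2\Sigma_2(\hat Y)+O(\varepsilon^3),\\
q(y_k)&=q(y_*)+q'(y_*)U_k+\varepsilon^2\big(P_2(\hat Y)+\Sigma_2(\hat Y)v_*\big)+O(\varepsilon^3).
\end{aligned}
$$
By (20), the defects are $R=\varepsilon^2R_0+O(\varepsilon^3)$ and $G=O(\varepsilon^3)$. Thus (8) holds with $\Lambda$ independent of $\varepsilon$. Proposition 2.3 supplies approximating entropy solutions at $L_\infty$-distance $O(\varepsilon)$ from $y_*$.

For the subsolution, the terms in (6) are
$$
H=\varepsilon^2H_1+O(\varepsilon^3),\qquad D=\varepsilon^2\int_\Omega\mu+O(\varepsilon^3),\qquad\Gamma(y_k|y_*)=O(\varepsilon^4).
$$
Along the approximating solutions, the denominator in (10) tends to $D(0)$. Their quotients therefore tend to the left hand side of (19), up to $O(\varepsilon)$. Letting $\varepsilon\to0$ and then $\eta\to0$ completes the proof of Theorem 3.1. □

## 4 Optimality in the Energy Space

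From now on we assume
$$
1<\gamma\le1+2/d,\qquad g\text{ is convex}. \tag{22}
$$
The first condition means $\kappa\ge0$.

We say that $y_n\to y$ *in energy* if $\rho_n\to\rho$ in $L_\gamma$ and $\sqrt{\rho_n}\,v_n\to\sqrt\rho\,v$ in $L_2$, both on $Q$ and at $t=0$. A finite energy solution $y_*$ is a *local minimizer in energy* if $J(y)\ge J(y_*)$ for all entropy solutions $y$ in some neighbourhood for this topology. This requirement is weaker than local optimality with respect to the control alone.

**A Convex Problem.** Let $\mathcal C$ be the set of pairs $(y,e)$, with $y$ weakly continuous and $e$ bounded and nonincreasing, for which some $S\in L_1(Q)$ satisfies (4) and, almost everywhere,
$$
S\ge\Sigma(y),\qquad\int_\Omega\big[\tfrac12\operatorname{tr}S+\kappa p(\rho)\big]\,dx\le e(t). \tag{23}
$$
By (22), the set $\mathcal C$ and the functional $J(y,e)$ are convex. Every finite energy solution, paired with its total energy, belongs to $\mathcal C$.

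**Lemma 4.1.** *Assume (22). Every $(y,e)\in\mathcal C$ is approximated by entropy solutions.*

*Proof.* We modify $(y,S,e)$ in three steps.

First, convolve in $x$. By Jensen's inequality this preserves (23). Then take a convex combination with the constant element $(\rho,m,S,e)=(1,0,2I,d+\kappa)$, giving the latter a small weight $\eta$. Now $y$ and $S$ are bounded, $y$ is Lipschitz, $\rho\ge\eta$, and $S-\Sigma(y)\ge\eta I$.

Second, for $\vartheta<1$ replace the fields by
$$
(\rho,\ \vartheta m,\ \vartheta^2S,\ e)\big(\vartheta t+(1-\vartheta)T/2,\ x\big).
$$
They solve (4) on a neighbourhood of $[0,T]$ and keep the energy bound. The new defect is
$$
\vartheta^2(S-\Sigma(y))-(1-\vartheta^2)pI,
$$
which is at least $\eta I/2$ for $\vartheta$ close to $1$. A convolution in time makes all fields smooth and preserves these properties.

Third, add to $S$ a nonnegative multiple of $I$, depending only on $t$, so that $\int_\Omega\bar E=e$. Then $\dot e-\partial_t\bar E$ has spatial mean zero. The field $F=\nabla\Delta^{-1}(\dot e-\partial_t\bar E)$ satisfies
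$$
\partial_t\bar E+\operatorname{div}F=\dot e\le0 .
$$

We have obtained a smooth subsolution that satisfies (8) with $\varepsilon=1$ and some $\Lambda$. Proposition 2.3 applies to it. Now remove the modifications in reverse order. Then $y$, $y(0)$ and $e$ converge in $L_1$ to the original data. The values $e(0)$ converge as well, because $e(0)=e(0+)$. A diagonal sequence proves the lemma. □

**Theorem 4.2 (Local minimizers are global).** *Let $d\ge2$ and assume (22). The infima of $J$ over entropy solutions, over finite energy solutions, and over $\mathcal C$ coincide. Every local minimizer in energy attains this value.*

*Proof.* The first assertion follows from Lemma 4.1.

Next we show that if $y_n$ approximates a finite energy solution $y_*$, paired with its own total energy, then $y_n\to y_*$ in energy. The argument is the same on $Q$ and at $t=0$.

The kinetic and internal energies are both weakly lower semicontinuous, and their sum converges. Hence each of them converges. Uniform convexity of $L_\gamma$ gives $\rho_n\to\rho_*$ strongly. Any weak $L_2$-limit $w$ of $\sqrt{\rho_n}\,v_n$ then satisfies
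$$
\sqrt{\rho_*}\,w=m_*,\qquad\int|w|^2\le\lim_n\int\rho_n|v_n|^2=\int\rho_*|v_*|^2 .
$$
It follows that $w=\sqrt{\rho_*}\,v_*$, also on the vacuum set, and that the convergence is strong.

Now let $y_*$ be a local minimizer with total energy $e_*$. Suppose that $J(y,e)<J(y_*)$ for some $(y,e)\in\mathcal C$. By convexity,
$$
J\big((1-s)(y_*,e_*)+s(y,e)\big)<J(y_*)\qquad\text{for }0<s\le1 .
$$
Apply Lemma 4.1 to these points and take a diagonal sequence as $s\to0$. We obtain entropy solutions $y_n$ that approximate $(y_*,e_*)$ and satisfy $J(y_n)<J(y_*)$. They converge to $y_*$ in energy, which contradicts local optimality. □

**A Scalar Test.** Let $y_*$ be a smooth state with adjoint state $(\lambda_0,\varphi)$. Define
$$
\sigma(t,a)=-2\min_{x\in\Omega,\ |n|=1}\ n\cdot\big(\nabla\varphi+a\nabla v_*\big)(t,x)\,n .
$$
This function is continuous, and it is Lipschitz in $a$. It is nonnegative, since gradients have spatial mean zero. Picard iteration gives a unique continuous solution of
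$$
a(t)=\max_{t\le t_1\le T}\int_t^{t_1}\big(\sigma(s,a(s))-\beta\big)\,ds . \tag{24}
$$

The function $a$ is Lipschitz, $a\ge0$, and $a(T)=0$. Furthermore $a(t)\ge\int_t^{t'}(\sigma-\beta)\,ds+a(t')$ for $t<t'$, with equality if $a>0$ on $[t,t']$. Hence, almost everywhere,
$$
\beta-\dot a\ge\sigma(t,a),\qquad\text{with equality where }a>0 . \tag{25}
$$
For $\beta=0$, equation (24) is simply $-\dot a=\sigma(t,a)$ with $a(T)=0$.

Let $\alpha_2$ be the lower limit of the quotient in (10) as entropy solutions converge to $y_*$ in energy.

**Theorem 4.3 (Exact optimality condition in the energy space).** *Let $d\ge2$, assume (22), and let $y_*$ be a smooth state.*

*(i) If $y_*$ is stationary, then every finite energy solution satisfies*
$$
J(y)\ge J(y_*)+\big(\alpha-a(0)\big)\int_\Omega E(u|u_*). \tag{26}
$$
*The constant is optimal even locally, that is, $\alpha_2=\alpha-a(0)$.*

*(ii) The state $y_*$ is a local minimizer in energy, or equivalently a global minimizer, if and only if it is stationary and $a(0)\le\alpha$.*

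*Proof.* Let $(y,e)\in\mathcal C$. Integrating (5) gives
$$
D(t)-D(0)=e(t)-e(0)-\int_0^t\!\!\int_\Omega\nabla v_*:H .
$$
Multiply by $\dot a$, integrate by parts, and combine the result with (6). At a stationary state this yields
$$
\begin{aligned}
J(y,e)-J(y_*)={}&(\alpha-a(0))D(0)+\Gamma(y|y_*)-\int_0^Ta\,de\\
&+\int_0^T\Big[(\beta-\dot a)D+\int_\Omega(\nabla\varphi+a\nabla v_*):H\Big]dt .
\end{aligned} \tag{27}
$$
By (23) and (1), we have $H\ge\Sigma(y|y_*)\ge0$ and
$$
D\ge\int_\Omega\big[\tfrac12\operatorname{tr}H+\kappa p(\rho|\rho_*)\big]\ge\tfrac12\int_\Omega\operatorname{tr}H .
$$
The bracket in (27) is therefore at least $(\beta-\dot a-\sigma)D$, which is nonnegative by (25). Also $\Gamma(y|y_*)\ge0$ and $-\int a\,de\ge0$. This proves (26).

To prove sharpness, fix $0<\eta<T$. At each time take a bump function near a point at which the minimum defining $\sigma(t,a(t))$ is attained, and multiply it by the corresponding matrix $2n\otimes n$. A partition of unity in time produces a smooth field $N\ge0$ with
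$$
\int_\Omega\operatorname{tr}N=2,\qquad\int_\Omega(\nabla\varphi+a\nabla v_*):N\le-\sigma(t,a(t))+\eta .
$$

Let $t_1$ be the first zero of $a$, and put $t_2=\max(t_1,\eta)$. On $[0,t_2)$ solve
$$
\dot r=-r\int_\Omega\nabla v_*:N,\qquad r(0)=1,
$$
and set $r=0$ afterwards. Then $r$ is bounded independently of $\eta$. Let $Z$ solve
$$
\partial_tZ+\operatorname{div}\big(f'(y_*)Z+(0,rN)\big)=0,\qquad Z(0)=0 .
$$

For small $s>0$ define
$$
\begin{aligned}
y_s&=y_*+sZ,\\
S_s&=\Sigma(y_*)+s\Sigma'(y_*)Z+srN+C_2s^2I,\\
e_s&=\int_\Omega E(u_*)+s\Big(r+\int_\Omega E'(y_*)Z\Big)+C_3s^2 .
\end{aligned} \tag{28}
$$
Since $Z$ is bounded, (23) holds if first $C_2$ and then $C_3$ are chosen large. By (5), the coefficient of $s$ in $e_s$ is constant, except for a downward jump of size $r(t_2-)$ at $t_2$. Thus $(y_s,e_s)\in\mathcal C$, with
$$
H=srN+O(s^2),\qquad D=sr+O(s^2).
$$

On $(0,t_1)$ equality holds in (25). Moreover $t_2-t_1\le\eta$, and so $a(t_2)\le C\eta$. Hence (27) gives
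$$
J(y_s,e_s)-J(y_*)\le s\big(\alpha-a(0)+C\eta\big)+O(s^2),\qquad D(0)=s+O(s^2),
$$
with $C$ independent of $\eta$. Lemma 4.1 and a diagonal sequence yield entropy solutions that converge to $y_*$ in energy, as in the proof of Theorem 4.2. Their quotients have upper limit at most $\alpha-a(0)+C\eta$. This proves (i).

For (ii) it remains to show that a local minimizer is stationary. Use (28) with $r=0$ and an arbitrary smooth initial value $Z(0)$. These pairs again belong to $\mathcal C$. Theorem 4.2 and (6) give
$$
0\le s\int_\Omega J_1\cdot Z(0)+O(s^2),
$$
and therefore $J_1=0$. □

**Remark 4.4.** With the operator norm on matrices, Gronwall's lemma gives
$$
a(0)\le2\|\nabla\varphi\|_{L_1(0,T;L_\infty)}\exp\big(2\|\nabla v_*\|_{L_1(0,T;L_\infty)}\big).
$$
So a smooth stationary state with a sufficiently small adjoint state is a global minimizer.

The difference between Theorems 3.1 and 4.3 comes from the third moment $G$ in (8). Without a uniform bound on the velocity, this moment can move energy instantly to the place where it reduces the objective most. In an $L_\infty$-neighbourhood, energy moves relative to the flow at most with the speed of sound, to leading order.

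### 4.1 Application to a Gas at Rest

Let $y_*=u_b=(1,0)$ and $\beta=0$. For a smooth vector field $\varphi$ with compact support in $Q$, put
$$
z=-(c^2\operatorname{div}\varphi,\ \partial_t\varphi),\qquad\Gamma(y)=\frac12\Big(1+\int_Qz\cdot(y-y_*)\Big)^2 .
$$
This is a least squares problem with a single observation. The adjoint state is $(0,\varphi)$, and $y_*$ is stationary. We fix any $\alpha>0$ and choose $\varphi$ in two ways.

**A Coercive Hessian without Local Optimality.** Take
$$
\varphi=\frac{\chi(t)}{2\pi}\sin(2\pi x_2)\,e_1,\qquad\chi(t)=\chi_0(t)\cos(kt^2),
$$
where $0\le\chi_0\in C_c^\infty(0,T)$ and $\int\chi_0=2\alpha$. Then
$$
J_2(\delta)\ge\alpha\int_\Omega E_2(\delta)+\int_Q\chi(t)\cos(2\pi x_2)\,w_1w_2 .
$$
Each spatial Fourier mode of the linearized solution is a sum of at most three time harmonics, which are orthogonal with respect to $E_2$. The factor $\cos(2\pi x_2)$ couples each spatial mode to only two others. The last integral is therefore bounded in modulus by $C\sup|\hat\chi|\int_\Omega E_2(\delta)$. Van der Corput's lemma gives $\sup|\hat\chi|=O(k^{-1/2})$. Thus $\alpha_H>0$ for large $k$.

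A vortical packet resting at $x=0$ may switch between $n=(e_1\pm e_2)/\sqrt2$ according to the sign of $\cos(kt^2)$. This gives
$$
A(0,0)\ge\int_0^T|\chi|\,dt\longrightarrow\frac{4\alpha}\pi>\alpha .
$$
By Theorem 3.1, $\alpha_H>0>\alpha_\infty$ for large $k$.

**Optimality in $L_\infty$ without Optimality in Energy.** Let $\varphi_0\ne0$ be a smooth vector field supported in the unit ball, with $|\nabla\varphi_0|\le\alpha/4$. Its symmetric gradient is nonzero and has mean zero, so
$$
\sigma_0:=-2\min_{x,\ |n|=1}n\cdot\nabla\varphi_0(x)\,n>0 .
$$
Choose $C_0$ such that $|P(y|y_*)|\le C_0E(y|y_*)$ whenever $|y-y_*|\le1/2$.

Fix an integer $M>\alpha/\sigma_0$ and $M$ disjoint balls $B(x_j,2\ell)$. Choose smooth functions $\chi_j\ge0$ of integral $1$ with disjoint supports in $(0,\min(T,\ell/C_0))$. Set
$$
\varphi=\sum_{j=1}^M\chi_j(t)\,\ell\,\varphi_0\Big(\frac{x-x_j}\ell\Big).
$$
Since $v_*=0$, equation (24) gives $a(0)=M\sigma_0>\alpha$.

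On the other hand, let $y$ be an entropy solution with $|y-y_*|\le1/2$. Integrating (11) over a cone gives
$$
\int_{B(x_j,\ell)}E(y(t)|y_*)\le\int_{B(x_j,2\ell)}E(u|u_*)\qquad\text{for a.e. }t<\ell/C_0 .
$$
Since $\operatorname{tr}\Sigma(y|y_*)\le2E(y|y_*)$ and the balls are disjoint, (6) yields
$$
J(y)-J(y_*)\ge\frac\alpha2\int_\Omega E(u|u_*).
$$
Hence $\alpha_\infty>0>\alpha_2$. The state $y_*$ has quadratic growth in an $L_\infty$-neighbourhood, but it is not a local minimizer in energy. As with weak and strong minima in the calculus of variations [12], the two norms lead to different optimality conditions.
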